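# Minimax Limits of Data-Driven Feature Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing groups of features by their averages keeps a linear regression interpretable, and Bonetti, Metelli and Restelli identified when it also lowers the mean squared error. Their criterion involves the unknown coefficients. We determine how much of the benefit can be guaranteed when the groups are learned from the data.

In units where least squares on all $D$ features has risk $D$, never aggregating has worst-case regret $D-1$ against the best partition. For equicorrelated features, we prove that the best possible rule has regret $D-\Theta(\sqrt{\log D})$. For every design with bounded condition number, the second term lies between $\sqrt{\log D}$ and $\log D$ in order. The larger order is attained whenever polynomially many disjoint pairs of features have partial correlation bounded away from zero.

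If the coefficients take $K$ values, the true grouping has risk $K$. Yet the fraction of the risk that a data-driven grouping can be guaranteed to remove is only $e^{-\Theta(K^2)}$ for equicorrelated features and $e^{-\Theta(K)}$ for autoregressive ones.

## 1 Introduction

Many regression problems contain a large number of measurements of one quantity, such as temperatures at nearby locations. Averaging them in groups reduces the dimension and gives variables with a clear meaning. Bonetti et al. (2023a) showed that, with $n$ samples and noise variance $\sigma^2$, averaging two standardized features of correlation $\rho$ is beneficial exactly when

$$\rho\ \ge\ 1-\frac{2\sigma^2}{(n-1)(w_1-w_2)^2}.\tag{1}$$

Their algorithm, LinCFA, applies this test to pairs of features in any dimension. In practice the coefficients $w_i$ must be estimated, and their experiments report results for both exact and estimated thresholds. It is natural to ask whether a better test, or a global search over partitions, can close the gap between the two.

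In this paper, we show that in the worst case almost none of the gap can be closed, and we find the order of the part that can. The obstruction is strongest for equicorrelated features. There the simplification behind LinCFA, that two features are equally correlated with every third one, is exact. For example, take $D=2000$ such features. For every data-driven rule there is a coefficient vector on which LinCFA with the exact threshold has risk at most $8$, full least squares has risk $2000$, and the rule has risk above $1998$.

Partial correlations change the answer. They make the estimate of one coefficient informative about the error in another. We give an algorithm that uses this to improve the guaranteed fraction from $e^{-\Theta(K^2)}$ to $e^{-\Theta(K)}$, and we prove that both rates are optimal.

**Outline:** Section 2 fixes the notation and reviews earlier work, and Section 3 explains the method. Section 4 studies a bivariate problem. Section 5 contains the lower bounds, the algorithm and the main results (Theorems 5 and 6). Section 6 evaluates the explicit bound, and Section 7 concludes. Appendices A–C hold the technical proofs.

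## 2 Preliminaries

We first define the quantities under study (Section 2.1) and then relate them to the literature (Section 2.2).

### 2.1 Notation and Assumptions

We observe $\mathbf Y=\mathbf Xw+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $\mathbf X\in\mathbb R^{n\times D}$ is fixed, of rank $D\ge2$. Put $\Sigma=\mathbf X^T\mathbf X/\sigma^2$, $S=\Sigma^{-1}$ and $\langle u,v\rangle_\Sigma=u^T\Sigma v$. The Euclidean norm is $|\cdot|$. The least squares estimate is $\hat w=w+z$, with $z\sim\mathcal N(0,S)$.

As in the asymptotic analysis of Bonetti et al. (2023a), the covariance of the test features is identified with $\mathbf X^T\mathbf X/(n-1)$. A coefficient vector $v$ then has mean squared error $\sigma^2+\frac{\sigma^2}{n-1}\|v-w\|_\Sigma^2$. We call $\mathbb E\|v-w\|_\Sigma^2$ the *risk*, so $\hat w$ has risk $D$.

For a partition $\mathcal P$ of the features, let $V_{\mathcal P}$ be the space of vectors that are constant on each group. Let $\Pi_{\mathcal P}$ be the $\Sigma$-orthogonal projection onto it. Least squares on the group averages corresponds to the coefficients $\Pi_{\mathcal P}\hat w$. The risk of the best fixed partition is

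$$R^*(w)=\min_{\mathcal P}\big\{|\mathcal P|+\|w-\Pi_{\mathcal P}w\|_\Sigma^2\big\}.$$

A *rule* is any measurable, possibly randomized, choice of a partition $\hat{\mathcal P}$ from $(\mathbf X,\mathbf Y,\sigma)$. Its *saving* is

$$\Delta(w)=D-\mathbb E\|\Pi_{\hat{\mathcal P}}\hat w-w\|_\Sigma^2 .$$

Let $W_K$ be the set of vectors with at most $K$ distinct entries. The guaranteed saving and the minimax regret are

$$\Gamma_K=\sup_{\text{rules}}\ \inf_{w\in W_K}\Delta(w),\qquad \mathrm{Reg}=\inf_{\text{rules}}\ \sup_{w\in\mathbb R^D}\big\{D-\Delta(w)-R^*(w)\big\}.$$

Both are unchanged when $\Sigma$ is rescaled.

The letter $\kappa$ denotes an upper bound on the condition number of $\Sigma$. The partial correlation of features $i$ and $j$ is $-S_{ij}/\sqrt{S_{ii}S_{jj}}$. A design is *equicorrelated* if $\Sigma\propto(1-\rho)I+\rho\mathbf 1\mathbf 1^T$. It is *autoregressive* if $\Sigma_{ij}\propto\rho^{|i-j|}$ with $0<|\rho|<1$. Positive constants $c,C$ may change from line to line.

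### 2.2 Existing results

#### 2.2.1 Aggregation and model selection

Condition (1) belongs to the mean squared error criteria for linear restrictions (Toro-Vizcarrondo and Wallace, 1968). Bonetti et al. (2023b) extend it to nonlinear models, and Bühlmann et al. (2013) study regression on averages of correlated features.

Kempthorne (1984) proved that all variable-selection procedures are admissible among least squares fits, so none dominates the full fit. That result concerns the whole parameter space and does not quantify what is attainable when a good grouping exists. Foster and George (1994) compared variable selection with an oracle.

For grouped coefficients, risk bounds and minimax rates are known up to constant factors (Gao et al., 2020; She et al., 2022; Behdin et al., 2026). Exact recovery is possible for well-separated values (Stokell et al., 2021). In our problem the trivial rule already has the minimax order $D$, so bounds up to constants cannot tell whether aggregation helps. We obtain the leading constant and the order of the next term. We know of no earlier result at this precision.

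#### 2.2.2 Related techniques

The principle that pooling pays only for oppositely ordered pairs is due to Rayo and Segal (2010), in information design. The smoothness of lattice Gaussians is standard (Micciancio and Regev, 2007), and our two-stage prior adapts the sampler of Peikert (2010). Rank arguments for finite mixtures go back at least to Lindsay (1989). Ma et al. (2024) use them to show that a $K$-component location mixture approximates a wider Gaussian with error $e^{-\Theta(K)}$ at best. Case II of Appendix A is a local argument of that kind.

## 3 Proposed Methodology

Both directions of the analysis start from one expression for the saving.

**Lemma 1.** *Let $\Pi$ be the $\Sigma$-orthogonal projection onto a data-dependent linear subspace, and let $d=\hat w-\Pi\hat w$. Then*

$$\|\hat w-w\|_\Sigma^2-\|\Pi\hat w-w\|_\Sigma^2=2\langle z,d\rangle_\Sigma-\|d\|_\Sigma^2=\langle d,\hat w-2w\rangle_\Sigma.\tag{2}$$

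*If $w$ has a finitely supported prior with posterior mean $f(\hat w)$, then*

$$\mathbb E\Delta(w)=\mathbb E\langle d,\hat w-2f(\hat w)\rangle_\Sigma.\tag{3}$$

*Proof.* Expand $\|z-d\|_\Sigma^2$ and use $\langle d,\hat w\rangle_\Sigma=\|d\|_\Sigma^2$. For (3), condition on the data and the randomization, and use the sufficiency of $\hat w$. ∎

Since $R^*\le K$ on $W_K$, we have

$$D-\mathrm{Reg}\le K+\Gamma_K.\tag{4}$$

To bound $\Gamma_K$ from above, we construct priors on $W_K$ that make (3) small for every rule. To bound it from below, we show that $K$ values always leave a region where aggregation pays, and we locate that region from the data.

**Lemma 2.** *Every equicorrelated design has the same $\Gamma_K$ and $\mathrm{Reg}$ as $\Sigma=I$. For standardized features, the equivalence turns (1) into $|w_i-w_j|\le\sqrt2$.*

*Proof.* The matrix $\Sigma^{1/2}=\alpha I+\alpha'\mathbf 1\mathbf 1^T$ is an isometry from $\|\cdot\|_\Sigma$ to $|\cdot|$, and it whitens $z$. It maps each $V_{\mathcal P}$ onto itself, because $\mathbf 1\in V_{\mathcal P}$. Hence it also preserves $W_K$. The least squares residual acts only as randomization. For standardized features, $\alpha^2=(n-1)(1-\rho)/\sigma^2$, which gives the last claim. ∎

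## 4 Two-dimensional Analysis

This section considers the estimates of a pair of coefficients. One member of the pair is a candidate for aggregation, and the other serves as side information.

### 4.1 Setting

Let $T_r=\begin{pmatrix}1&r\\ r&1\end{pmatrix}$, and let $\varphi_r$ be the density of $\mathcal N(0,T_r)$. Let $G$ be a distribution on $A_1\times A_2$, where $A_1,A_2\subset\mathbb R$ have at most $K$ points each. We observe $y=\theta+\zeta$, with $\theta\sim G$ and $\zeta\sim\mathcal N(0,T_r)$ independent. The density $m=G*\varphi_r$ and the posterior mean $f(y)=\mathbb E[\theta\mid y]$ satisfy

$$m(y)\,(y-f(y))=-T_r\nabla m(y).\tag{5}$$

For $a\in\{1,2\}$ and two observations $y,\tilde y$, define

$$J_a(y,\tilde y)=(y_a-\tilde y_a)^2-2(y_a-\tilde y_a)\big(f_a(y)-f_a(\tilde y)\big).$$

By (2), this is twice the posterior expected saving from aggregating the $a$-th members of two independent pairs.

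### 4.2 Existence of a profitable aggregation

**Theorem 1.** *Let $|r|\le r_1<1$, and consider either of two cases.*

- *Case I: $r$ is otherwise arbitrary, and $L=K^2$.*
- *Case II: $|r|\ge r_0>0$, and $L=K$.*

*For every $G$ there are $a\in\{1,2\}$ and points $y,\tilde y$ with $|y-\tilde y|\le\frac12$ such that*

$$\min\{m(y),\,m(\tilde y),\,J_a(y,\tilde y)\}\ge e^{-CL}.$$

*The constant $C$ depends only on $r_1$ and, in Case II, on $r_0$.*

*Proof.* See Appendix A. ∎

**Remark 1.** The two exponents have different origins. With $K$ atoms, a posterior variance can stay above $1/4$ only along an interval of length $O(K)$. At that distance from the heaviest atom, the density is still at least $e^{-O(K^2)}$.

When $r\neq0$, any dependence of $f_1$ on $y_2$, or of $f_2$ on $y_1$, can also be exploited. Avoiding both forces $\log m$ to be nearly quadratic. With $K$ atoms this fails already at distance $O(\sqrt K)$, unless the posterior variance is small.

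## 5 Generalization: $D$-dimensional analysis

Sections 5.1 and 5.2 limit the saving of all rules. Section 5.3 turns Theorem 1 into an algorithm, and Section 5.4 combines the two directions.

### 5.1 Equicorrelated case

Fix $K$ and a spacing $h>0$. Let $\Lambda=h(\mathbb Z+\frac{K+1}2)$, and let $\Lambda_K$ consist of its $K$ points in $[-Kh/2,Kh/2]$. Let $\nu_{\xi,v}$ be the distribution on $\Lambda$ with weights proportional to $e^{-(x-\xi)^2/(2v)}$, and let $\mu_v(\xi)$ be its mean. The next two lemmas are proved in Appendix B.

**Lemma 3.** *Suppose $\gamma=2\pi^2v/h^2\ge5$. For every $\xi$, the variance of $\nu_{\xi,v}$ equals $v\mu_v'(\xi)$, and*

$$(\mu_v(\xi)-\xi)^2\le9v\gamma e^{-2\gamma},\qquad|\mu_v'(\xi)-1|\le4.2\,\gamma e^{-\gamma}<0.15 .$$

*Moreover, for every $h$, we have $\nu_{0,2}(\Lambda\setminus\Lambda_K)\le e^{-h^2K^2/16}$.*

**Lemma 4.** *Let $x,u$ be random variables with $\operatorname{var}(x\mid u)\le b$ almost surely. If $A$ is an event of probability $1-p>0$, then*

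$$\mathbb E\Big[\big(\mathbb E[x\mid u,A]-\mathbb E[x\mid u]\big)^2\Bigm|A\Big]\le\frac{bp}{1-p}.$$

**Theorem 2.** *For every equicorrelated design and all $D,K$,*

$$\Gamma_K\le5De^{-9K^2/64}.$$

*Proof.* By Lemma 2, take $\Sigma=I$. Set $h=3/2$, and draw the $w_i$ independently from $\nu_{0,2}$ conditioned on $\Lambda_K$. The discarded mass is $p\le e^{-9K^2/64}$.

Without the conditioning, the posterior of $w_i$ given $\hat w_i=u$ would be $\nu_{2u/3,\,2/3}$. Call its mean $f_\infty(u)$. Then $f_\infty'$ is its variance. Here $\gamma=16\pi^2/27$ and $4.2\gamma e^{-\gamma}<0.1$, so Lemma 3 gives $3/5\le f_\infty'\le3/4$. In particular, $q(u)=2f_\infty(u)-u$ has slope at least $1/5$.

For any group $\mathcal C$ of any partition, $d_i$ is the deviation of $\hat w_i$ from the group mean. Therefore

$$\sum_{i\in\mathcal C}d_i\,q(\hat w_i)=\frac1{|\mathcal C|}\sum_{\substack{i,j\in\mathcal C\\ i<j}}(\hat w_i-\hat w_j)\big(q(\hat w_i)-q(\hat w_j)\big)\ge\frac15\sum_{i\in\mathcal C}d_i^2 .$$

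Let $e_i=\mathbb E[w_i\mid\hat w]-f_\infty(\hat w_i)$. Lemma 4 gives $\mathbb E|e|^2\le\frac34Dp/(1-p)$. By (3),

$$\mathbb E\Delta(w)\le\mathbb E\Big[-\tfrac15|d|^2+2|d||e|\Big]\le5\,\mathbb E|e|^2\le\frac{15}{4}\,\frac{Dp}{1-p}.\tag{6}$$

This is at most $5Dp$ when $p\le1/4$. Otherwise $5Dp>D\ge\Gamma_K$. ∎

**Corollary 1.** *Consider standardized equicorrelated features and the prior of Theorem 2. LinCFA with the exact threshold has risk at most $K$ at every point of the support.*

*Now replace $w$ by $\hat w$ in (1), keep $\sigma$ known, and assign each feature to the first group that accepts it. The average risk is then at least $(1+c)D$ for $D\ge3$ and $K\ge K_0$, where $c$ and $K_0$ are absolute constants.*

*Proof.* Distinct coefficients differ by at least $3/2>\sqrt2$. By Lemma 2, the exact threshold recovers the groups of equal coefficients.

The $\hat w_i$ are independent, with density bounded below on $[-1,1]$ uniformly in $K$. With the estimated threshold, when $|\hat w_1|\le0.4$ the first group contains every $j$ with $|\hat w_j|\le1$. Each of the pairs $(j,j+1)=(2,3),(4,5),\dots$ that lies in this group contributes at least $(\hat w_j-\hat w_{j+1})^2/2$ to $|d|^2$. Thus $\mathbb E|d|^2\ge cD$.

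The first inequality in (6) gives $\mathbb E\Delta\le-\frac1{10}\mathbb E|d|^2+10\,\mathbb E|e|^2$. This is at most $-cD$ for large $K$. ∎

### 5.2 General case

For a general design the posterior mean does not act coordinatewise, so the monotonicity argument is unavailable. Instead, we make it nearly proportional to $\hat w$.

**Theorem 3.** *There are absolute constants $c,C$ such that, for every design and every $K$,*

$$\Gamma_K\le C\kappa^2De^{-cK/\sqrt\kappa}.$$

*The bound remains true if rules may regress on arbitrary data-dependent linear combinations of the features.*

*Proof.* Rescale so that $2I\preceq S\preceq2\kappa I$, and put $B=S-I$. Let $\tau=K/\sqrt\kappa$. Since $\Gamma_K\le D$, we may assume that $\tau$ exceeds a large absolute constant. Take $h=\tau^{-1/2}$.

Draw $\xi\sim\mathcal N(0,2B)$. Given $\xi$, draw the $w_i$ independently from $\nu_{\xi_i,2}$ conditioned on $\Lambda_K$. Write the noise as an independent sum $z=z'+z''$, with $z'\sim\mathcal N(0,I)$ and $z''\sim\mathcal N(0,B)$. Define

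$$\eta=w-\xi,\qquad e'=\mathbb E[\eta-2z'\mid\xi,\,w+z'],\qquad e''=\mathbb E[\eta\mid\xi].$$

We use three identities.

1. Gaussian conditioning on $(w,z)$ gives $\mathbb E[z''\mid\hat w]=B\,\mathbb E[z'\mid\hat w]$.
2. The gradient in $\xi$ of the log joint density of $(\xi,w)$ is $\frac12(\eta-e''-B^{-1}\xi)$. By integration in $\xi$, it has mean zero given $w$. As $z$ is independent of $(\xi,w)$, we get $\mathbb E[\xi\mid\hat w]=B\,\mathbb E[\eta-e''\mid\hat w]$.
3. The independence of $z''$ gives $\mathbb E[\eta-2z'\mid\hat w]=\mathbb E[e'\mid\hat w]$.

Since $3w-2\hat w=\xi+\eta-2z'-2z''$, they yield

$$f(\hat w)=\tfrac23\hat w+\tfrac13e,\qquad e=\mathbb E[Se'-Be''\mid\hat w].$$

For any data-dependent subspace, (3) and Jensen's inequality now give

$$\mathbb E\Delta(w)=-\tfrac13\mathbb E\big[\|d\|_\Sigma^2+2\langle d,e\rangle_\Sigma\big]\le\tfrac13\mathbb E\|e\|_\Sigma^2\le\tfrac{4\kappa}3\,\mathbb E\big[|e'|^2+|e''|^2\big].$$

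The proof is completed by the following estimate, established in Appendix B:

$$\mathbb E\big[(e_i')^2+(e_i'')^2\big]\le C\kappa e^{-c\tau}\quad\text{for every }i.\tag{7}$$

∎

### 5.3 $D$-dimensional algorithm

From now on, rescale so that $I\preceq S\preceq\kappa I$. A *system of $N$ pairs* consists of disjoint index pairs $(i_k,j_k)$, scales $s_1,s_2\in[1,\sqrt\kappa]$ and a number $r$ with $|r|\le1-1/\kappa$. We require that the vectors

$$y^k=(\hat w_{i_k}/s_1,\ \hat w_{j_k}/s_2),\qquad k=1,\dots,N,$$

have a joint covariance matrix $T$ with $\|T-I_N\otimes T_r\|_F\le N^{-2}$. This is a property of the design alone.

**Lemma 5.** *Any $N_0\ge C(\kappa)$ disjoint pairs contain a system of $N=\lfloor N_0^{1/16}\rfloor$ pairs in which $-r$ is the partial correlation of one of the original pairs.*

*Proof.* Sort the triples $(S_{ii},S_{ij},S_{jj})$ into cubes of side $N^{-3}$. One cube contains $N'\ge cN^7$ pairs. Define $s_1^2,s_2^2$ and $r$ as the variances and correlation of the estimates in one of them, and select $N$ of these pairs uniformly at random.

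Each row of $S$ has norm at most $\kappa$. So the selected entries outside the $2\times2$ diagonal blocks have expected sum of squares at most $2N'\kappa^2(N/N')^2\le CN^{-5}$. The differences between the diagonal blocks and the reference block contribute at most $4N^{-5}$. Some selection therefore has Frobenius error at most $CN^{-5/2}\le N^{-2}$. Dividing by $s_1,s_2\ge1$ does not increase it. ∎

The algorithm estimates both sides of (5) with a histogram and forms at most one group. Below, $\mathbf e_1,\mathbf e_2$ are the coordinate vectors of $\mathbb R^2$.

> **Algorithm 1: Single-group aggregation**
>
> **Input:** a system of $N$ pairs and a mesh $\delta$. **Output:** a partition.
>
> 1. Tile $\mathbb R^2$ with squares of side $\delta$. Let $\hat p_Q$ be the fraction of the $y^k$ in the square $Q$.
> 2. Set $\hat g_Q=-\delta^{-1}T_r\,(\hat p_{Q+\delta\mathbf e_1}-\hat p_Q,\ \hat p_{Q+\delta\mathbf e_2}-\hat p_Q)^T$.
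> 3. For $a\in\{1,2\}$ and occupied squares $Q,Q'$, let $x$ be the $a$-th coordinate of the centre of $Q$ minus that of $Q'$. If $|x|\le1$, compute
> $$\mathrm{score}(a,Q,Q')=\frac{2x\,(\hat p_{Q'}\hat g_{Q,a}-\hat p_Q\hat g_{Q',a})-x^2\hat p_Q\hat p_{Q'}}{\hat p_Q+\hat p_{Q'}}.$$
> 4. If the largest score is at least $\delta^{5/2}$, take a maximizer and aggregate the $a$-th members of all pairs with $y^k\in Q\cup Q'$. Leave every other feature alone.

**Theorem 4.** *Let $L$ be as in either case of Theorem 1. There are constants $\delta_0,C,C_1$, depending only on $\kappa$ and, in Case II, on $r_0$, such that Algorithm 1 with $N^{-1/20}\le\delta\le\delta_0$ satisfies the following.*

1. *$\Delta(w)\ge-C$ for every $w\in\mathbb R^D$.*
2. *$\Delta(w)\ge N\delta^{5/2}/4$ whenever $\delta\le e^{-C_1L}$ and $\|w-w'\|_\Sigma^2\le K$ for some $w'\in W_K$.*

*Proof.* See Appendix C. ∎

### 5.4 Guaranteed saving and minimax regret

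**Theorem 5.** *For equicorrelated designs, with absolute constants,*

$$De^{-CK^2}\le\Gamma_K\le5De^{-9K^2/64}\qquad\text{for }1\le K\le c\sqrt{\log D}.$$

*For autoregressive designs, with constants depending only on $\rho$,*

$$De^{-CK}\le\Gamma_K\le CDe^{-cK}\qquad\text{for }1\le K\le c\log D.$$

*Proof.* The upper bounds are Theorems 2 and 3, since an autoregressive design has condition number at most $(1+|\rho|)^2/(1-|\rho|)^2$.

For $\Sigma=I$, any $\lfloor D/2\rfloor$ disjoint pairs form a system with $r=0$. For an autoregressive design, $S$ is tridiagonal. Its interior diagonal entries are proportional to $1+\rho^2$, and its off-diagonal entries to $-\rho$. The pairs $(3k-1,3k)$ with $3k<D$ thus form a system with $r=-\rho/(1+\rho^2)\ne0$.

Enlarge $C_1$ so that $e^{-C_1}\le\delta_0$, and apply Theorem 4 with $\delta=e^{-C_1L}$. The stated ranges of $K$ ensure $\delta\ge N^{-1/20}$. ∎

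**Theorem 6 (main result).** *Each statement holds for $D\ge D_0$, with $c,C,D_0$ depending only on the indicated parameters.*

1. *For every design with condition number at most $\kappa$, with constants depending on $\kappa$,*
$$c\sqrt{\log D}\ \le\ D-\mathrm{Reg}\ \le\ C\log D.$$
2. *For every equicorrelated design, with absolute constants,*
$$c\sqrt{\log D}\ \le\ D-\mathrm{Reg}\ \le\ \tfrac83\sqrt{\log D}+6.$$
3. *Suppose the condition number is at most $\kappa$, and at least $D^\beta$ disjoint pairs have partial correlation at least $r_0$ in absolute value, where $\beta,r_0>0$. Then, with constants depending on $\kappa,\beta,r_0$,*
$$c\log D\ \le\ D-\mathrm{Reg}\ \le\ C\log D.$$

*Proof.* For the upper bounds, use (4). Theorem 2 with $K=\lceil\frac83\sqrt{\log D}\rceil$ gives the bound in part 2. Theorem 3 with $K=\lceil C\sqrt\kappa\log(\kappa D)\rceil$ gives the others.

For the lower bounds, Lemma 2 reduces part 2 to part 1 with $\kappa=1$. In part 1, apply Lemma 5 to any $\lfloor D/2\rfloor$ disjoint pairs and use Case I. In part 3, apply it to the given pairs and use Case II. In both situations, $\log N\ge c\log D$.

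Run Algorithm 1 with $\delta=N^{-1/20}$, and let $K$ be the largest integer with $\delta\le e^{-C_1L}$. Its order is $\sqrt{\log D}$ in Case I and $\log D$ in Case II. For any $w$, there are two possibilities.

- If $R^*(w)>K$, then $\Delta(w)+R^*(w)\ge K-C$ by part 1 of Theorem 4.
- If $R^*(w)\le K$, the best partition has at most $K$ groups and squared bias at most $K$. Part 2 of Theorem 4 gives $\Delta(w)\ge N^{7/8}/4\ge K$.

Hence $D-\mathrm{Reg}\ge K-C$. ∎

**Remark 2.** The rapid decay in Theorem 5 comes from refitting by least squares. For $\Sigma=I$, let $G$ be the empirical distribution of $w\in W_K$. The coordinatewise posterior mean under $G$ saves $D$ times the Fisher information of $G*\mathcal N(0,1)$. This information is at least $\log K/(\pi^2K^2)$ (Barletta and Dytso, 2026), and empirical Bayes methods approach that benchmark (Saha and Guntuboyina, 2020).

## 6 Numerical Illustration

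Theorem 2 is non-asymptotic. The table evaluates its bound, rounded up, and applies to every equicorrelated design in every dimension.

| Distinct coefficient values $K$ | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|
| Upper bound on $\Gamma_K/D$ | 15% | 3.2% | 0.51% | 0.062% | 0.0004% |

For $D=2000$ and $K=8$, the average saving under our prior is at most $10^4e^{-9}<1.24$. Together with Corollary 1, this gives the example in the Introduction.

## 7 Conclusion and Future Work

For a well-conditioned design, no aggregation rule improves the worst-case regret $D-1$ of full least squares by more than a logarithmic amount. The best improvement has order $\sqrt{\log D}$ under equicorrelation, and order $\log D$ when many pairs are partially correlated.

These are worst-case statements for a fixed design of full rank. In the hard instances, neighbouring coefficient values are close on the scale of their standard errors. Large gains remain possible when the groups are well separated or known beforehand. Algorithm 1 establishes attainability, and its constants are not practical.

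The constants in the second-order terms remain open. So do ill-conditioned designs in general, and designs whose partial correlations are individually small but collectively significant.

## Appendix A. Two-dimensional analysis: proof of Theorem 1

Translate $G$ so that its heaviest atom, of mass at least $K^{-2}$, is the origin. Write $y=T_rt$ and define

$$M(t)=\sum_\theta G(\theta)\exp\big(\theta\cdot t-\tfrac12\theta^TT_r^{-1}\theta\big),\qquad\Psi=\log M.$$

Then $f(y)=\nabla\Psi(t)$, and the derivatives of $\Psi$, denoted by subscripts, are the posterior cumulants. Since $M\ge K^{-2}$ and $T_r\preceq2I$,

$$m(y)=\varphi_r(y)M(t)\ge\frac{e^{-|t|^2}}{2\pi K^2}.\tag{8}$$

For the same reasons,

$$\mathbb E\big[e^{|\theta|^2/8}\mid y\big]\le K^2\sup_{s\ge0}e^{s|t|-s^2/8}=K^2e^{2|t|^2}.$$

For $|t|\le21K$, this implies $\mathbb E[|\theta|^4\mid y]\le CK^4$. On that disc, all partial derivatives of $\Psi$ of orders two to four are therefore bounded by some $H=CK^4\ge1$.

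Set $F_1=\Psi_{12}-r\Psi_{11}$ and $F_2=\Psi_{12}-r\Psi_{22}$. We first find a point with $|t|\le20\sqrt L$ at which

$$\Psi_{11}(t)\le\tfrac14\qquad\text{or}\qquad\max_a|F_a(t)|\ge e^{-CL}.\tag{9}$$

Both cases use the restriction $M_0(s)=M(s,0)=\sum_kb_ke^{\alpha_ks}$. It has at most $K$ terms, all with $b_k>0$.

**Case I: arbitrary correlation.** Each weight $\pi_k(s)=b_ke^{\alpha_ks}/M_0(s)$ is log-concave with values in $[0,1]$, so its total variation on $\mathbb R$ is at most $2$. Split $[0,20K]$ into $10K$ intervals of length $2$. One of them, $[s-1,s+1]$, satisfies

$$\tfrac12\sum_k|\pi_k(s+1)-\pi_k(s-1)|\le\tfrac1{10}.$$

Bounding geometric means below by minima gives

$$\frac{M_0(s)}{\sqrt{M_0(s-1)M_0(s+1)}}=\sum_k\sqrt{\pi_k(s-1)\pi_k(s+1)}\ge\frac9{10}.$$

Let $\alpha,\alpha'$ be independent, equal to $\alpha_k$ with probability $\pi_k(s)$. Then

$$1+\Psi_{11}(s,0)\le\mathbb E\cosh(\alpha-\alpha')=\frac{M_0(s-1)M_0(s+1)}{M_0(s)^2}\le\frac{100}{81}<\frac54 .$$

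This proves (9).

**Case II: correlation bounded away from zero.** Let $v=\Psi_{11}(0)$, and let $\varepsilon$ be the maximum of $|F_1|$ and $|F_2|$ on $|t|\le5\sqrt K$. We may assume $v>1/4$ and $\varepsilon\le1$, since otherwise (9) holds.

Taylor's formula with step $\sqrt\varepsilon$ bounds the first partial derivatives of $F_1,F_2$ by $3H\sqrt\varepsilon$ on $|t|\le4\sqrt K$. Direct differentiation shows that

$$r(1-r^2)\Psi_{111}=\partial_1F_2+r\,\partial_2F_1-(1-r^2)\,\partial_1F_1 .$$

Hence, for $0\le s\le4\sqrt K$,

$$\Psi(s,0)=\Psi(0)+\Psi_1(0)s+\tfrac12vs^2+E(s),\qquad|E(s)|\le CK^6\sqrt\varepsilon.$$

Put $t_j=j/\sqrt{vK}$ for $0\le j\le K$, so that $t_j+t_k\le4\sqrt K$. The matrix $[M_0(t_j+t_k)]$ has order $K+1$ and rank at most $K$. Dividing its rows and columns by positive factors shows that

$$\big[e^{jk/K}e^{E(t_j+t_k)}\big]_{j,k=0}^K$$

is singular.

On the other hand, $[e^{jk/K}]$ is a Vandermonde matrix with entries at most $e^K$. Its nodes $x_j=e^{j/K}\in[1,e]$ satisfy $|x_j-x_k|\ge|j-k|/K$. The entries of its inverse are coefficients of Lagrange polynomials. As in Gautschi (1962), they are bounded by

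$$\max_j\prod_{k\ne j}\frac{1+x_k}{|x_j-x_k|}\le\max_j\frac{(1+e)^KK^K}{j!\,(K-j)!}\le\big(2e(1+e)\big)^K.$$

Singularity therefore requires $\max_{j,k}|e^{E(t_j+t_k)}-1|\ge e^{-CK}$. This forces $\varepsilon\ge e^{-CK}$ and proves (9).

**Construction of the two points.** Take $t$ as in (9). In the second alternative we may assume $a=1$, by symmetry. For a direction $\omega$ with $|\omega|\le3$, put $x_0=\omega_1+r\omega_2$. Let $y=T_r(t+\lambda\omega)$ and $\tilde y=T_rt$, with $0<\lambda\le1/12$. Then $|y-\tilde y|\le1/2$, and Taylor's formula gives

$$J_1(y,\tilde y)=\lambda^2\big[(1-2\Psi_{11}(t))x_0^2-2x_0\omega_2F_1(t)\big]+O(H\lambda^3).$$

- If $\Psi_{11}(t)\le1/4$, take $\omega=(1,0)$. The bracket is at least $1/2$.
- Otherwise take $\omega_2=-1$ and $x_0=F_1(t)/(2H)\in[-1,1]$. The bracket is at least $F_1(t)^2/(2H)$.

In both alternatives the bracket is at least $e^{-CL}$. Choosing $\lambda=e^{-C'L}$ with $C'$ large gives the bound on $J_1$. The bounds on $m$ follow from (8). ∎

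## Appendix B. Lattice priors: additional proofs

*Proof of Lemma 3.* By Poisson summation, the normalizer of $\nu_{\xi,v}$ is $\sqrt{2\pi v}\,\Theta(\xi)/h$, where

$$\Theta(\xi)=1+2\sum_{k\ge1}(-1)^{k(K+1)}e^{-\gamma k^2}\cos(2\pi k\xi/h).$$

Differentiating the normalizer gives $\mu_v=\xi+v(\log\Theta)'$ and shows that the variance is $v\mu_v'$. For $\gamma\ge5$, we have $\Theta\ge0.9865$ and $\sum_kk^2e^{-\gamma k^2}\le1.001e^{-\gamma}$. Thus

$$|\Theta^{(j)}|/\Theta\le2.03\,(2\pi/h)^je^{-\gamma}\qquad(j=1,2).$$

The two displayed bounds follow from $v(2\pi/h)^2=2\gamma$.

The points outside $\Lambda_K$ are $\pm h(\frac K2+j+\frac12)$ for $j\ge0$. Their unnormalized weight under $\nu_{0,2}$ is at most

$$e^{-h^2K^2/16}\sum_{x\in h(\mathbb Z+1/2)}e^{-x^2/4}.$$

For even $K$, the last sum is the normalizer. For odd $K$, it is smaller than the normalizer, by the Poisson formula above. ∎

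*Proof of Lemma 4.* Let $\pi(u)=\mathbb P(A^c\mid u)$ and $g(u)=\mathbb E[x\mid u,A]-\mathbb E[x\mid u]$. Then $\operatorname{cov}(x,\mathbb 1_A\mid u)=(1-\pi)g$. The Cauchy–Schwarz inequality gives $(1-\pi)g^2\le b\pi$. Take expectations and divide by $1-p$. ∎

*Proof of Equation (7).* Put $\ell=Kh/2$, so that $\ell^2=\kappa\tau/4$. For $v\in\{2/3,2\}$, Lemma 3 applies with $\gamma\ge13\tau$. We condition on $\xi$, which makes the pairs $(w_i,z_i')$ independent across $i$.

Suppose first that $|\xi_i|\le\ell/2$. Every exponential tilt of $\nu_{\xi_i,2}$ has the form $\nu_{\xi',2}$, and so has variance at most $2.3$. Hence $\nu_{\xi_i,2}$ is sub-Gaussian with variance proxy $2.3$ about its mean, which is within $1$ of $\xi_i$. Its mass outside $\Lambda_K$ is $p\le2e^{-c\ell^2}$, which is at most $1/2$ for large $\tau$.

Without the conditioning on $\Lambda_K$, we would have

$$e_i''=\mu_2(\xi_i)-\xi_i,\qquad e_i'=3\big(\mu_{2/3}(u)-u\big),\quad\text{where }u=\tfrac13\big(\xi_i+2(w_i+z_i')\big).$$

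Both are $O(e^{-c\tau})$ by Lemma 3. By Lemma 4, the conditioning changes each of them by $O(p)$ in mean square. Thus $\mathbb E[(e_i')^2+(e_i'')^2\mid\xi]\le Ce^{-c\tau}$.

Suppose next that $|\xi_i|>\ell/2$. Then $|\eta_i|\le3|\xi_i|$, and Jensen's inequality bounds the same conditional expectation by $C(1+\xi_i^2)$. Since $\operatorname{var}(\xi_i)\le4\kappa$, this event has probability at most $2e^{-\tau/128}$. By Cauchy–Schwarz, it contributes at most $C\kappa e^{-c\tau}$. ∎

## Appendix C. $D$-dimensional algorithm: proof of Theorem 4

Write $y^k=\theta^k+\zeta^k$ with $\theta^k=\mathbb Ey^k$, and let $\zeta\in\mathbb R^{2N}$ be the stacked noise. Put

$$m_\theta(y)=\frac1N\sum_k\varphi_r(y-\theta^k),\qquad g_Q=\frac1N\sum_{k:\,y^k\in Q}\zeta^k,\qquad b_Q=\frac1N\sum_{k:\,y^k\in Q}|\zeta^k|.$$

All bounds below are uniform in $w$. Since $N\ge\delta_0^{-20}$, taking $\delta_0$ small also makes $N$ large.

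**Accuracy of the histogram.** Suppose for the moment that the $\zeta^k$ are independent $\mathcal N(0,T_r)$. The means of $\hat p_Q$, $g_Q$ and $b_Q$ are then $\int_Qm_\theta$, $-\int_QT_r\nabla m_\theta$ and $O(\delta^2)$, respectively. Let $\Omega$ be the event that all of these statistics, for all $Q$, are within $\delta^4$ of those means.

For independent real variables $U_k$,

$$\mathbb E\Big(\sum_k(U_k-\mathbb EU_k)\Big)^4\le3\Big(\sum_k\mathbb EU_k^2\Big)^2+16\sum_k\mathbb EU_k^4.$$

Apply this to each coordinate of each statistic and sum over $Q$. Because the squares are disjoint, the fourth central moments sum to at most $CN^{-2}$. Markov's inequality gives

$$\mathbb P(\Omega^c)\le CN^{-2}\delta^{-16}\le CN^{-6/5}.$$

The actual law of $\zeta$ has Kullback–Leibler divergence $O(N^{-4})$ from the independent one. By Pinsker's inequality their total variation distance is $O(N^{-2})$. So the same bound on $\mathbb P(\Omega^c)$ holds under the actual law.

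The function $m_\theta$ and its first two derivatives are uniformly bounded. On $\Omega$, for all $Q$ and $y\in Q$, we therefore have

$$\begin{gathered}\hat p_Q=\delta^2m_\theta(y)+O(\delta^3),\qquad b_Q=O(\delta^2),\\ g_Q=-\delta^2T_r\nabla m_\theta(y)+O(\delta^3),\qquad \hat g_Q=g_Q+O(\delta^3).\end{gathered}\tag{10}$$

**Part 1.** Suppose the algorithm aggregates using $(a,Q,Q')$, and let $\mathcal C=\{k:y^k\in Q\cup Q'\}$. Let $A$ have orthonormal rows spanning the contrasts among the aggregated coordinates. Then $V_{\hat{\mathcal P}}=\ker A$ and $d=SA^T(ASA^T)^{-1}A\hat w$. The realized saving (2) equals

$$(2Az-A\hat w)^T(ASA^T)^{-1}A\hat w .$$

By the definition of a system, $ASA^T/s_a^2$ is within $N^{-2}$ of the identity in operator norm. Also $|A\hat w|^2/s_a^2\le N$, because the values $y^k_a$, $k\in\mathcal C$, lie in an interval of length at most $2$. Let $\bar y$ be their mean. The realized saving is then

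$$U+O\big(N^{-2}(|\zeta|^2+N)\big),\qquad U=\sum_{k\in\mathcal C}\big[2\zeta_a^k(y_a^k-\bar y)-(y_a^k-\bar y)^2\big].$$

Set $U=0$ if nothing is aggregated. The remainder has expectation $O(1/N)$. We also have $|U|\le|\zeta|^2+2N$, and $|\zeta|^2$ has mean and variance $O(N)$. Hence

$$\mathbb E\big[|U|\mathbb 1_{\Omega^c}\big]\le CN\,\mathbb P(\Omega^c)+C\sqrt{N\,\mathbb P(\Omega^c)}\le C.$$

A positive score forces $Q\neq Q'$. Up to $O(\delta)$, the deviation $y_a^k-\bar y$ equals $x\hat p_{Q'}/(\hat p_Q+\hat p_{Q'})$ on $Q$ and $-x\hat p_Q/(\hat p_Q+\hat p_{Q'})$ on $Q'$. Substituting this into $U$ and using (10), we obtain on $\Omega$

$$U/N=\mathrm{score}(a,Q,Q')+O(\delta^3)\ge\tfrac12\delta^{5/2},$$

provided $\delta_0$ is small. Consequently

$$\Delta(w)\ge\tfrac12N\delta^{5/2}\,\mathbb P\big(\Omega\cap\{\text{a group is formed}\}\big)-C.\tag{11}$$

This proves part 1.

**Part 2.** Define $\theta'^k$ from $w'$ in the same way as $\theta^k$ from $w$. Their empirical distribution $G$ satisfies the assumptions of Section 4.1. Moreover,

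$$\sum_k|\theta^k-\theta'^k|^2\le|w-w'|^2\le\kappa K.$$

So $m_\theta$ and $m=G*\varphi_r$, and also their gradients, differ uniformly by $O(\sqrt{K/N})$. This is $O(\delta)$, since $K\le1/\delta$ when $C_1\ge1$. Thus (10) also holds with $m$ in place of $m_\theta$.

Take $a,y,\tilde y$ from Theorem 1, and call its constant $C_2$. Let $Q\ni y$ and $Q'\ni\tilde y$. For large $C_1$, on $\Omega$ both squares are occupied, and $x=y_a-\tilde y_a+O(\delta)$ satisfies $|x|\le1$.

The score is homogeneous of degree one in $(\hat p,\hat g)$. After division by $\delta^2$, these arguments are bounded and the denominator is at least $e^{-C_2L}$. By (5) and (10),

$$\frac{\mathrm{score}(a,Q,Q')}{\delta^2}=\frac{m(y)\,m(\tilde y)}{m(y)+m(\tilde y)}\,J_a(y,\tilde y)+O\big(\delta e^{2C_2L}\big)\ge\tfrac12e^{-2C_2L}-C\delta e^{2C_2L}.$$

This exceeds $\delta^{1/2}$ when $\delta\le e^{-C_1L}$ and $C_1$ is large. So a group is formed everywhere on $\Omega$. Finally, $N\delta^{5/2}\ge N^{7/8}$ is large, and (11) gives $\Delta(w)\ge N\delta^{5/2}/4$. ∎
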